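# Minimax Energy-Efficient Sampling from the Mean and Variance of the Time to Event

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminal detects an event through error-free samples, spending energy $\alpha$ per sample and $\beta$ per unit of detection delay. We minimise the worst-case expected energy penalty, over all randomised policies, when only the mean $\mu$ of the time to event and a bound $\sigma$ on its standard deviation are known. For all positive parameters, we characterise a minimax policy: it samples periodically, with a random offset, on a warped clock. The clock can be taken linear exactly when $\sigma^2\ge\mu^2+\frac23\mu\sqrt{2\alpha\mu/\beta}$. For $\sigma<\mu$, an explicit clock built from the Airy function is minimax up to the energy of $1+\ln(3+\mu^2/\sigma^2)$ samples. Whatever the mean, the minimax penalty is at most $\alpha+K\sqrt{\alpha\beta\sigma}$, where $K=2.346\ldots$ is determined by the first Airy zero and is best possible. In contrast, let $\rho=\beta\sigma/\alpha\ge1$ and $\mu\ge\sigma\sqrt\rho$. Then the best worst-case penalty of a policy with an offset and $k$ sampling rates has order $\alpha\rho^{2^k/(2^{k+1}-1)}$, even if the policy knows the distribution.

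## 1 Introduction

Wearable cognitive assistants and fault monitors spend most of their time waiting for something to happen. A battery-powered terminal sends samples to an edge server until one of them shows that a task has been completed or a fault has occurred. Every unsuccessful sample wastes a transmission, and every second between the event and the next sample wastes idle power.

Moothedath, Champati and Gross [1] expressed these losses as the energy penalty $\alpha\mathbb E[\mathcal S]+\beta\mathbb E[\mathcal W]$, where $\mathcal S$ is the number of samples and $\mathcal W$ is the wait. They optimised periodic sampling, with and without an initial offset, for an exponential and a Rayleigh *time to event* (TTE). They also argued that an offset helps most when the TTE has a large mode and a small variance.

A designer seldom knows the TTE distribution, but can usually estimate its mean and variance. This paper asks how much energy detection requires given these two numbers, which policy achieves it, and whether an offset and a period are enough.

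### 1.1 Related Works

For a known distribution, minimising the energy penalty is the checking problem of Barlow, Hunter and Proschan [2]. Keller [3] approximated a schedule by a continuous intensity and found that it should be proportional to the square root of the hazard rate. In edge computing, [4] extends [1] to aperiodic schedules. The work [5] uses an approximate aperiodic schedule, and reports human task times that are exponentially modified Gaussian and vary with the user and the recent delays. These edge designs all start from a specified TTE model.

Minimax inspection goes back to Derman [6], who assumed a finite horizon and no other information. Keller [3] treated an unknown distribution within his approximation. Later authors assumed an increasing failure rate and one percentile [7], or a known mean [8]. The closest work on randomised policies is by Diamond [9]. He solved the game with a finite horizon and a fixed number of inspections, and found that the optimal policy randomises over a one-parameter family of schedules.

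Mean and variance information is the setting of Scarf's rule in inventory theory [10]. To our knowledge, the corresponding sampling problem has not been solved.

We use several known ideas. Driving all samples by one uniform variable is systematic sampling [11], and its extremal role is akin to that of Hajek's regular sequences [12]. Quadratic majorants are the standard tool for two-moment problems [10]. The exponents in Section 4 come from a recursion of the kind found in batched bandits [13].

### 1.2 Contributions

Our results concern the penalty of [1], randomised policies, and all TTE distributions on $[0,\infty)$ with mean $\mu$ and variance at most $\sigma^2$.

- We reduce the minimax problem exactly to a convex programme in three variables, with an implicit constraint, and derive the equation of an optimal policy. In the worst case, knowing the whole distribution saves no energy (Theorem 1).
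- We find the exact variance threshold at which periodic sampling with a uniformly random phase becomes minimax (Theorem 2).
- For $\sigma<\mu$, we give a closed-form policy and a closed-form value. Their error is at most the energy of $1+\ln(3+\mu^2/\sigma^2)$ samples, however many samples a cycle takes (Theorem 3).
- We prove the sharp bound $\alpha+K\sqrt{\alpha\beta\sigma}$, in which the mean does not appear (Theorem 4). This makes the observation of [1] on small variances quantitative.
- For $\rho=\beta\sigma/\alpha\ge1$ and $\mu\ge\sigma\sqrt\rho$, we determine the cost of using only $k$ rates, up to absolute constants. One offset and one period give order $\alpha\rho^{2/3}$, against the optimal order $\alpha\rho^{1/2}$ (Theorem 5).

Section 2 states the model. Sections 3 and 4 treat unrestricted and piecewise periodic policies. Section 5 evaluates the formulas, and Section 6 concludes.

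## 2 System Model and Problem Statement

A monitoring cycle starts at time $0$, and the event occurs at time $\mathcal T\ge0$ with distribution $F$. A *schedule* is a sequence $0\le t_1\le t_2\le\cdots$ tending to infinity. The first sample at or after the event detects it. If $\mathcal T=t$, the number of samples and the wait are
$$\mathcal S(t)=1+\#\{j:t_j<t\},\qquad \mathcal W(t)=\min\{t_j-t:t_j\ge t\}.$$

A *policy* $\pi$ is a random schedule independent of $\mathcal T$. All unsuccessful samples give the same answer, so adapting within a cycle adds nothing. The *profile* and the *energy penalty* of $\pi$ are
$$c_\pi(t)=\alpha\mathbb E[\mathcal S(t)]+\beta\mathbb E[\mathcal W(t)],\qquad \mathcal E(\pi,F)=\int c_\pi\,dF .$$
In [1], $\beta=P_0$ is the idle power and $\alpha=\tau_{\rm c}(P_{\rm c}-P_0)$, where $\tau_{\rm c}$ and $P_{\rm c}$ are the communication delay and power. We only assume $\alpha,\beta>0$.

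The set $\Pi_k$ consists of the policies whose gap sequence $(t_{j+1}-t_j)_{j\ge1}$ always has at most $k$ runs of equal values. The offset $t_1$ is unrestricted. Thus $\Pi_1$ contains all the policies of [1] and their mixtures.

We write $\mathbb N=\{0,1,\dots\}$ and $a^+=\max(a,0)$. Throughout, $U$ is uniform on $(0,1)$.

### 2.1 Problem Statement

For $\mu,\sigma>0$, let $\mathcal F$ be the set of distributions on $[0,\infty)$ with mean $\mu$ and variance at most $\sigma^2$. We study
$$\mathcal P:\ \ \mathcal E^*=\inf_\pi\sup_{F\in\mathcal F}\mathcal E(\pi,F),\qquad\quad \mathcal P_k:\ \ \mathcal E_k^*=\inf_{\pi\in\Pi_k}\sup_{F\in\mathcal F}\mathcal E(\pi,F).$$

We also write $\mathcal E^\circ(F)=\inf_\pi\mathcal E(\pi,F)$ for the optimum when $F$ is known. For a fixed $F$, the penalty of a policy is an average over schedules. It therefore suffices to prove lower bounds on $\mathcal E^\circ(F)$ for deterministic schedules.

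## 3 Solution to the Problem $\mathcal P$

We first characterise the solution for all parameters, and then make it explicit for large and small variances.

### 3.1 General Mean and Variance

A *clock* is a non-decreasing function $x:[0,\infty)\to[0,\infty)$ with $x(0)=0$ and $x(s)\to\infty$. Its policy samples at the instants $x(U+j)$, $j\in\mathbb N$. For any non-decreasing $x$, define
$$Hx(s)=\alpha(1+s)+\beta\int_s^{s+1}x(r)\,dr .$$
This function is continuous and increasing in $s$.

**Lemma 1.** *Let $\pi$ be a policy for which $M(t)=\mathbb E\,\#\{j:t_j<t\}$ is finite for all $t$. Then*
$$c_\pi(t)\ge\alpha(1+M(t))+\beta\int_0^\infty\big(1-M(t+w)+M(t)\big)^+dw. \tag{1}$$
*Some clock policy has the same function $M$. Every clock policy attains equality in (1) and satisfies*
$$c_\pi(t)+\beta t=Hx(M(t)). \tag{2}$$

*Proof.* We have $\mathbb E[\mathcal S(t)]=1+M(t)$. The event $\mathcal W(t)<w$ requires a sample in $[t,t+w)$, so its probability is at most $M(t+w)-M(t)$. This gives (1).

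The function $M$ is non-decreasing, left-continuous and unbounded, with $M(0)=0$. Put $x(0)=0$ and $x(s)=\max\{t:M(t)\le s\}$ for $s>0$. Then $x$ is a clock, and $\{s:x(s)<t\}$ is an interval of length $M(t)$.

Now consider any clock. An interval of length $\ell$ in $[0,\infty)$ contains on average $\ell$ points of $U+\mathbb N$, and contains none with probability $(1-\ell)^+$. Applied to $\{s:x(s)<t\}$, this shows that the length of that interval is the policy's $M(t)$. Applied to $\{s:t\le x(s)<t+w\}$, it gives equality in (1). Finally, the successful sample is at $x(s)$ with $s$ uniform on $(M(t),M(t)+1)$, which gives (2).

∎

Thus a clock policy is at least as good as $\pi$ for all event times simultaneously. The right side of (1) is also convex in $M$. The penalty is therefore convex in this variable for every TTE distribution.

Let $\Gamma:[0,\infty)\to\mathbb R$ be continuous and tend to infinity. We call $\Gamma$ *achievable* if some policy has $c_\pi(t)+\beta t\le\Gamma(t)$ for all $t$. Define
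$$\Gamma^\leftarrow(v)=\min\{t\ge0:\Gamma(u)\ge v\text{ for all }u\ge t\},$$
which is non-decreasing and left-continuous in $v$. Consider the iteration
$$x_0\equiv0,\qquad x_{n+1}(s)=\Gamma^\leftarrow\big(Hx_n(s)\big). \tag{3}$$

**Lemma 2.** *The following are equivalent.*

*(a) $\Gamma$ is achievable.*

*(b) Some finite non-decreasing $x$ with $x(0)=0$ satisfies $Hx(s)\le\Gamma(t)$ whenever $t\ge x(s)$.*

*(c) In (3), $x_n(0)=0$ for all $n$.*

*In that case, $x_n$ increases to a clock $x=\Gamma^\leftarrow(Hx)$ whose policy achieves $\Gamma$.*

*Proof.* Assume (a). By Lemma 1, a clock $x$ achieves $\Gamma$. If $t>x(s)$, then $M(t)\ge s$, and (2) gives $Hx(s)\le\Gamma(t)$. Continuity extends this to $t=x(s)$, proving (b).

Assume (b). Since $\alpha(1+s)\le\Gamma(x(s))$, the function $x$ is unbounded and hence a clock. We have $x(s)\le t$ for $s=0$ and for all $s<M(t)$. Therefore $Hx(M(t))\le\Gamma(t)$, which is (a).

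The inequality in (b) says that $x\ge\Gamma^\leftarrow(Hx)$. The map in (3) preserves order, so $x_n\le x_{n+1}$, and (b) implies $x_n\le x$. This gives (c).

Finally, assume (c) and put $x=\sup_n x_n$. We have
$$\tfrac\beta2\,x_n(s+\tfrac12)\le Hx_n(s)\le\Gamma(x_{n+1}(s)).$$
Starting from $x(0)=0$, it follows that $x$ is finite at $\frac12,1,\frac32,\dots$, and hence everywhere. Monotone convergence and left-continuity give $x=\Gamma^\leftarrow(Hx)$. So $x$ satisfies (b).

∎

Let $\mathcal Q$ be the set of achievable polynomials $\Gamma(t)=b_0+b_1t+b_2t^2$ with $b_2\ge0$. It is convex because policies can be mixed, and it is described by condition (c).

**Theorem 1.** *For all $\alpha,\beta,\mu,\sigma>0$,*
$$\mathcal E^*=\min_{\Gamma\in\mathcal Q}\big\{b_0+(b_1-\beta)\mu+b_2(\mu^2+\sigma^2)\big\}=\max_{F\in\mathcal F}\mathcal E^\circ(F). \tag{4}$$
*For a minimising $\Gamma$, the limit of (3) is the clock of a minimax policy, and it solves*
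$$\alpha(1+s)+\beta\int_s^{s+1}x(r)\,dr=b_0+b_1x(s)+b_2x(s)^2,\qquad s>0. \tag{5}$$

*Proof.* Write $J(\Gamma)$ for the expression in braces.

*The first equality.* A policy achieving $\Gamma\in\mathcal Q$ has penalty at most $J(\Gamma)$ on all of $\mathcal F$. Conversely, let $\pi$ have a finite worst-case penalty $e$. Let $\Phi(m_1,m_2)$ be the supremum of $\mathcal E(\pi,F)$ over distributions with mean $m_1$ and second moment at most $m_2$.

The function $\Phi$ is concave and non-negative on $\{m_1\ge0,\ m_2\ge m_1^2\}$, and it is non-decreasing in $m_2$. It equals $e$ at the interior point $(\mu,\mu^2+\sigma^2)$. Hence it is finite everywhere, and has a supergradient $(b,\lambda)$ at that point with $\lambda\ge0$. Considering a point mass at $t$, we get
$$c_\pi(t)\le\Phi(t,t^2)\le e+b(t-\mu)+\lambda(t^2-\mu^2-\sigma^2).$$
Adding $\beta t$ to the right side gives $\Gamma\in\mathcal Q$ with $J(\Gamma)=e$. So $\mathcal E^*=\inf_{\mathcal Q}J$.

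*Attainment.* Members of $\mathcal Q$ are non-negative. Thus $J(\Gamma)+\beta\mu$ is the $L^1$ norm of $\Gamma$ under the gamma distribution with mean $\mu$ and variance $\sigma^2$. A minimising sequence $\Gamma_n$ therefore has bounded coefficients, and we may assume that it converges to some $\Gamma$.

Let $\xi_n$ satisfy Lemma 2(b) for $\Gamma_n$. The inequality $\frac\beta2\xi_n(s+\frac12)\le\Gamma_n(\xi_n(s))$ shows that these functions are pointwise bounded. By Helly's selection theorem, a subsequence converges pointwise to some $\xi$. The inequality $H\xi(s)\le\Gamma(t)$ follows in the limit for $t>\xi(s)$, and by continuity for $t=\xi(s)$. Hence $\Gamma\in\mathcal Q$.

*The equation.* Let $x$ be the limit of (3) for a minimiser $\Gamma$. Its policy is minimax by Lemma 2. If $x(s_0)=0$ for some $s_0>0$, then $x(\cdot+s_0)$ satisfies (b) for $\Gamma-\alpha s_0$, contradicting minimality. So $x(s)>0$ for $s>0$. By continuity, $\Gamma(\Gamma^\leftarrow(v))=v$ whenever $\Gamma^\leftarrow(v)>0$. This gives (5).

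*The second equality.* Fan's theorem [14] allows maximum and infimum to be exchanged when the payoff is affine in each of two convex strategy sets, the maximiser's set is compact, and the payoff is continuous in the maximiser's strategy. The set $\mathcal F$ is convex and weakly compact, because bounded second moments give tightness and uniform integrability. Let $\mathcal C$ be the convex set of policies whose profile is continuous and grows at most linearly. For $\pi\in\mathcal C$, the penalty is continuous on $\mathcal F$. Hence
$$\max_{F\in\mathcal F}\inf_{\pi\in\mathcal C}\mathcal E(\pi,F)=\inf_{\pi\in\mathcal C}\max_{F\in\mathcal F}\mathcal E(\pi,F)\ge\mathcal E^*\ge\sup_{F\in\mathcal F}\mathcal E^\circ(F).$$

It remains to show that $\inf_{\mathcal C}\mathcal E(\cdot,F)=\mathcal E^\circ(F)$. Given a schedule, keep its first $n$ samples and continue with unit gaps. The penalty rises by at most $\mathbb E[(\alpha\mathcal T+\beta);\mathcal T>t_n]$, which tends to zero. Then delay all samples by $\varepsilon U$. This costs at most $\beta\varepsilon$ and replaces the profile by a moving average, so the resulting policy lies in $\mathcal C$.

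∎

### 3.2 Large Variance

The linear clock $x(s)=T_{\rm s}s$ gives periodic sampling with a uniformly random phase. By (2), its penalty is $\alpha+\alpha\mu/T_{\rm s}+\beta T_{\rm s}/2$ for every $F\in\mathcal F$. The best period is $g=\sqrt{2\alpha\mu/\beta}$, with penalty
$$\alpha+\beta g=\alpha+\sqrt{2\alpha\beta\mu}.$$

**Theorem 2.** *A linear clock is minimax, that is, $\mathcal E^*=\alpha+\sqrt{2\alpha\beta\mu}$, if and only if*
$$\sigma^2\ge\mu^2+\tfrac23\mu g. \tag{6}$$

*Proof.* Assume (6). Define $q$ by $q/(1-q)=\beta g/\alpha$, and let
$$\mathcal T=g(U_1+\dots+U_N),\qquad \mathbb P(N=n)=(1-q)q^n,\quad n\in\mathbb N,$$
where the $U_i$ are uniform on $(0,1)$ and all variables are independent. This is the stationary waiting time of an M/D/1 queue. We have $\mathbb E[N]=2\mu/g$ and $\operatorname{Var}N=\mathbb E[N]+\mathbb E[N]^2$. So $\mathcal T$ has mean $\mu$ and variance $\mu^2+\frac23\mu g$, and its distribution lies in $\mathcal F$.

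For $a\ge0$, the geometric law of $N$ gives $\mathbb P(\mathcal T>a)=q\,\mathbb P(\mathcal T+gU>a)$, with $U$ independent of $\mathcal T$. Rearranging,
$$\alpha\,\mathbb P(\mathcal T>a)=\beta\,\mathbb E\big[(\mathcal T+g-a)^+;\ \mathcal T\le a\big]. \tag{7}$$

For every schedule,
$$\mathcal W\ge g-\sum_j(\mathcal T+g-t_j)^+\mathbf 1\{\mathcal T\le t_j\},$$
because the term of the successful sample alone equals $(g-\mathcal W)^+$. We may assume $\mathbb E[\mathcal S]<\infty$. Taking expectations and applying (7) to each $t_j$ gives $\beta\mathbb E[\mathcal W]\ge\beta g-\alpha(\mathbb E[\mathcal S]-1)$. Hence $\mathcal E^*\ge\alpha+\beta g$.

Now suppose that (6) fails. Take the clock policy with $M(t)=t/g+\varepsilon t^2$, where $\varepsilon>0$. Using Lemma 1 and the identity $a^+=a+(-a)^+$, we obtain
$$\mathbb E[\mathcal W(t)]=\int_0^g\Big(1-\frac wg-\varepsilon(2tw+w^2)\Big)^+dw\le\frac g2-\varepsilon\Big(tg^2+\frac{g^3}3\Big)+\frac{\varepsilon^2g}2(2tg+g^2)^2 .$$
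Since $\beta g^2=2\alpha\mu$, the penalty is at most
$$\alpha+\beta g+\varepsilon\alpha\big(\sigma^2-\mu^2-\tfrac23\mu g\big)+O(\varepsilon^2),$$
uniformly on $\mathcal F$. For small $\varepsilon$, this is less than $\alpha+\beta g$.

∎

### 3.3 Small Variance

Replacing the integral in (5) by $x(s)+x'(s)/2$ gives a Riccati equation, which is solved by Airy functions. This only motivates the following construction. We bound its error directly.

We use these standard facts [15, Ch. 9]. The function $\mathrm{Ai}$ is entire of order $3/2$ and satisfies $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$, with $\mathrm{Ai}(0)>0>\mathrm{Ai}'(0)$. Both $\mathrm{Ai}$ and $\mathrm{Ai}'$ decay faster than exponentially as $z\to+\infty$. The zeros $a_1>a_2>\cdots$ are simple, real and negative, and $a_1=-2.3381\ldots$

For $z>a_1$, let $y(z)=-\mathrm{Ai}'(z)/\mathrm{Ai}(z)$. The differential equation and Hadamard's factorisation give, respectively,
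$$y'(z)=y(z)^2-z\qquad\text{and}\qquad y'(z)=\sum_{j\ge1}(z-a_j)^{-2}. \tag{8}$$
Thus $y$ increases from $-\infty$ to $\infty$, with $y''<0$ and $y'''>0$. Also, $y'$ is log-convex, being a sum of log-convex functions.

For $\zeta>a_1$ and $\theta>0$, the *Airy policy* samples at the instants
$$\theta\big(y(\zeta+\kappa(U+j))-y(\zeta)\big),\quad j\in\mathbb N,\qquad\text{where }\ \kappa=\sqrt{2\alpha/(\beta\theta)}. \tag{9}$$
We abbreviate $y_0=y(\zeta)$ and $y_1=y'(\zeta)=y_0^2-\zeta$.

**Lemma 3.** *The profile of the Airy policy satisfies, for all $t\ge0$,*
$$c_\pi(t)\le\alpha+\frac\alpha\kappa\Big(\big(y_0+t/\theta\big)^2-\zeta\Big). \tag{10}$$

*Proof.* The clock $x(s)=\theta(y(\zeta+\kappa s)-y_0)$ is concave and strictly increasing. Write $t=x(s)$ and $z=\zeta+\kappa s$. By (2) and concavity,
$$c_\pi(t)\le\alpha(1+s)+\tfrac\beta2x'(s)=\alpha+\frac\alpha\kappa\big(z-\zeta+y'(z)\big).$$
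By (8), $z+y'(z)=y(z)^2=(y_0+t/\theta)^2$.

∎

Next we construct a distribution for which (10) is nearly tight. Let $Z$ have density $f$ proportional to $\mathrm{Ai}^2$ on $(\zeta,\infty)$, and let $G(z)=\mathbb P(Z>z)$. Define
$$m_\zeta=\frac13\Big(\frac{y_0}{y_1}-2\zeta\Big),\qquad \mu_\zeta=\frac1{2y_1}-y_0,\qquad \sigma_\zeta^2=2m_\zeta+\zeta-\frac1{4y_1^2}. \tag{11}$$

**Lemma 4.** *We have $G=fy'$ and $\mathbb E[Z-\zeta]=m_\zeta$. The variable $y(Z)-y_0$ has mean $\mu_\zeta$ and variance $\sigma_\zeta^2$. Moreover:*

*(i) as $\zeta\downarrow a_1$, we have $\mu_\zeta\to\infty$, $m_\zeta\to2|a_1|/3$ and $\sigma_\zeta^2\to|a_1|/3$;*

*(ii) as $\zeta\to\infty$, we have $\sigma_\zeta/\mu_\zeta\to1$ and $m_\zeta^2/\mu_\zeta\to1$.*

*Proof.* The function $\mathrm{Ai}'^2-z\mathrm{Ai}^2=\mathrm{Ai}^2y'$ has derivative $-\mathrm{Ai}^2$. So $G=fy'$, and the normalising constant of $f$ is $\mathrm{Ai}(\zeta)^2y_1$. Integrating the identities
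$$(\mathrm{Ai}^2)'=-2y\,\mathrm{Ai}^2,\qquad (\mathrm{Ai}\,\mathrm{Ai}'-z\mathrm{Ai}'^2+z^2\mathrm{Ai}^2)'=3z\,\mathrm{Ai}^2$$
gives $\mathbb E[y(Z)]=1/(2y_1)$ and $\mathbb E[Z]=(y_0/y_1+\zeta)/3=\zeta+m_\zeta$. Also, $\mathbb E[y'(Z)]=\int_\zeta^\infty G=m_\zeta$. By (8),
$$\mathbb E[y(Z)^2]=2m_\zeta+\zeta. \tag{12}$$
This proves the moment formulas. Part (i) follows from (11), since $y_0\to-\infty$.

For (ii), put $Y=(Z-\zeta)/y_1$ and $\epsilon=y_1/(\zeta-a_1)$, which tends to zero. The series in (8) gives
$$(1+\epsilon r)^{-2}\le y'(\zeta+y_1r)/y_1\le1,\qquad r\ge0 .$$
The hazard rate of $Y$ at $r$ is the reciprocal of the middle expression. Hence $Y$ is stochastically smaller than a unit exponential variable, and converges to one in distribution. The same bounds place $(y(Z)-y_0)/y_1^2$ between $Y(1+\epsilon Y)^{-2}$ and $Y$. By uniform integrability, $m_\zeta/y_1$, $\mu_\zeta/y_1^2$ and $\sigma_\zeta/y_1^2$ all tend to $1$.

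∎

**Lemma 5.** *Let $F_{\zeta,\theta}$ be the distribution of $\theta(y(Z)-y_0)$. Then*
$$\mathcal E^\circ(F_{\zeta,\theta})\ge m_\zeta\sqrt{2\alpha\beta\theta}-\alpha\ln\big(3+\mu_\zeta^2/\sigma_\zeta^2\big).$$

*Proof.* Fix a schedule. Define $z_j$ by $t_j=\theta(y(z_j)-y_0)$, and put $z_0=\zeta$. For $z\in(z_{j-1},z_j]$, let $D(z)=\min\{1,(z_j-z)/\kappa\}$.

Since $y'''>0$, $y''<0$ and $D\le1$, Taylor's formula gives
$$\mathcal W\ge\theta\big(y(Z+\kappa D(Z))-y(Z)\big)\ge\theta\kappa D(Z)y'(Z)+\tfrac12\theta\kappa^2y''(Z).$$
Using $\beta\theta\kappa^2=2\alpha$ and $fy'=G$, we get
$$\beta\mathbb E[\mathcal W]\ge\frac{2\alpha}\kappa\int_\zeta^\infty GD\,dz+\alpha\mathbb E[y''(Z)].$$

The integral of $1-D$ over $(z_{j-1},z_j]$ is at most $\kappa/2$. Therefore
$$\alpha\mathbb E[\mathcal S]=\alpha\sum_{j\ge1}G(z_{j-1})\ge\frac{2\alpha}\kappa\int_\zeta^\infty G(1-D)\,dz .$$
When these two bounds are added, the schedule cancels. The penalty is at least $2\alpha m_\zeta/\kappa+\alpha\mathbb E[y''(Z)]$, and the first term equals $m_\zeta\sqrt{2\alpha\beta\theta}$.

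If $y_0\ge0$, then $y''=2yy'-1\ge-1>-\ln3$ on $(\zeta,\infty)$, and we are done.

Suppose that $y_0<0$. Then $\zeta<0$, because $y(0)>0$. By $f=G/y'$ and Jensen's inequality,
$$\mathbb E[y''(Z)]=\int_\zeta^\infty G\,(\ln y')'\,dz=\mathbb E\Big[\ln\frac{y'(Z)}{y_1}\Big]\ge-\ln\frac{y_1}{y'(\mathbb E Z)} .$$
By (8), $y'(\mathbb EZ)\ge-\mathbb EZ\ge|\zeta|/3$. By (11), $\sigma_\zeta^2\le2m_\zeta+\zeta\le|\zeta|/3$ and $\mu_\zeta\ge|y_0|$. Consequently,
$$\frac{y_1}{y'(\mathbb EZ)}\le\frac{y_0^2+|\zeta|}{|\zeta|/3}\le\frac{\mu_\zeta^2}{\sigma_\zeta^2}+3 .$$

∎

**Theorem 3.** *Let $0<\sigma<\mu$. There is $\zeta>a_1$ with $\sigma_\zeta/\mu_\zeta=\sigma/\mu$. For any such $\zeta$, put $\theta=\mu/\mu_\zeta$ and $V=m_\zeta\sqrt{2\alpha\beta\theta}$, and let $\pi$ be the Airy policy (9). Then, for all $\alpha,\beta>0$,*
$$V-\alpha\ln\Big(3+\frac{\mu^2}{\sigma^2}\Big)\le\mathcal E^*\le\sup_{F\in\mathcal F}\mathcal E(\pi,F)\le V+\alpha .$$

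*Proof.* By Lemma 4, the continuous function $\sigma_\zeta/\mu_\zeta$ has limits $0$ and $1$ at the ends of its domain. So $\zeta$ exists. The distribution $F_{\zeta,\theta}$ has mean $\mu$ and variance $\sigma^2$, and Lemma 5 gives the lower bound.

The right side of (10) is a convex quadratic. Its expectation over $\mathcal F$ is therefore maximised by $F_{\zeta,\theta}$. By (12), that expectation is $\alpha+2\alpha m_\zeta/\kappa=\alpha+V$.

∎

For fixed $\beta,\mu,\sigma$, the value $V$ has order $\sqrt\alpha$ and the error has order $\alpha$. So the Airy policy is asymptotically minimax as samples become cheap.

If $\sigma\ge\mu$, we can apply Theorem 3 with a smaller variance and let $\zeta\to\infty$ or the variance increase to $\mu^2$. More directly, one can use Lemma 5 with $\theta=\mu/\mu_\zeta$. The hazard rate of $F_{\zeta,\theta}$ is $1/(\theta y'^2)$, which is increasing, so its standard deviation is at most its mean [16] and it lies in $\mathcal F$. Letting $\zeta\to\infty$ gives $\mathcal E^*\ge\sqrt{2\alpha\beta\mu}-\alpha\ln4$. Thus the linear clock is within $(1+\ln4)\alpha$ of the optimum in the range between Theorems 2 and 3.

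### 3.4 A Bound Independent of the Mean

**Theorem 4.** *Let $K=2^{3/2}(|a_1|/3)^{3/4}=2.346\ldots$ For all $\alpha,\beta,\mu,\sigma>0$, the Airy policy with $\theta=\sigma\sqrt{3/|a_1|}$ and $y(\zeta)=-\mu/\theta$ satisfies*
$$\sup_{F\in\mathcal F}\mathcal E(\pi,F)\le\alpha+K\sqrt{\alpha\beta\sigma}. \tag{13}$$
*No smaller constant is valid for all parameters, even for policies that know $F$.*

*Proof.* For this policy, (10) reads $c_\pi(t)\le\alpha+\frac\alpha\kappa\big((t-\mu)^2/\theta^2-\zeta\big)$. Since $-\zeta<|a_1|$, its expectation is at most
$$\alpha+\tfrac43|a_1|\sqrt{\alpha\beta\theta/2}=\alpha+K\sqrt{\alpha\beta\sigma}.$$

For sharpness, fix $\zeta$ and take $\theta=\sigma/\sigma_\zeta$. Letting $\alpha\to0$ in Lemma 5 shows that any valid constant is at least $m_\zeta\sqrt{2/\sigma_\zeta}$. By Lemma 4(i), this tends to $K$ as $\zeta\downarrow a_1$.

∎

For common TTE models, (13) also has the right order distribution by distribution.

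**Lemma 6.** *If $F$ has a density bounded by $1/L$, then $\mathcal E^\circ(F)\ge\frac23\sqrt{2\alpha\beta L}$.*

*Proof.* Put $t_0=0$, $G_j=\mathbb P(\mathcal T>t_{j-1})$ and $p_j=G_j-G_{j+1}$. Events in $(t_{j-1},t_j]$ contribute at least $Lp_j^2/2$ to the expected wait. So the penalty is at least
$$\sum_j\big(\alpha G_j+\tfrac12\beta Lp_j^2\big)\ge\sqrt{2\alpha\beta L}\sum_jp_j\sqrt{G_j}\ge\sqrt{2\alpha\beta L}\int_0^1\sqrt u\,du .$$

∎

A log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$ [17, Lemma 5.5]. Hence the policy of Theorem 4, given the true mean and standard deviation, has penalty at most $\alpha+2.49\,\mathcal E^\circ(F)$ for every log-concave $F$. This covers the exponential and Rayleigh distributions, and the exponentially modified Gaussian conditioned to be positive.

## 4 Solution to the Problem $\mathcal P_k$

An offset lets a periodic sampler sleep through the early part of a cycle. It must then choose between missing rare early events for a long time and sampling at full rate long before the mean. The next result measures this loss, and how quickly additional rates remove it.

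**Theorem 5.** *Let $k\ge1$, $\rho=\beta\sigma/\alpha\ge1$ and $\gamma_k=2^k/(2^{k+1}-1)$. Then*
$$\mathcal E_k^*\le12\,\alpha\rho^{\gamma_k}.$$
*If also $\mu\ge\sigma\sqrt\rho$, there is $F\in\mathcal F$ such that*
$$\mathcal E(\pi,F)\ge\tfrac1{12}\,\alpha\rho^{\gamma_k}\qquad\text{for every }\pi\in\Pi_k .$$

*Proof.* Choose units so that $\alpha=\beta=1$ and $\sigma=\rho$. Put $R=\rho^{\gamma_k}$, so that $\sqrt\rho\le R\le\rho$. Also put
$$\Theta=R^4/\rho^2=R^{2^{1-k}}\ge1 .$$

*Upper bound.* Let $\lambda=R/\rho^2$ and $d_1=R^2$. For $i=2,3,\dots$, as long as $\lambda d_{i-1}<1$, set
$$n_i=\lceil2^{3-i}R\rceil,\qquad d_i=d_{i-1}+n_i\lambda d_{i-1}^2 .$$
The numbers $r_i=2^{1-i}R\lambda d_i$ satisfy $r_1=\Theta$ and $r_i\ge r_{i-1}^2$. If the construction reaches $i=k$, then $r_k\ge R$, and so $\lambda d_k\ge1$. It therefore stops at some $l\le k$ with $\lambda d_l\ge1$.

Whenever step $i$ is performed, we have $1>\lambda d_{i-1}\ge2^{i-2}/R$. Hence $2^{3-i}R>2$ and $n_i\le\frac32\,2^{3-i}R$. It follows that $\sum_in_i\le6R$.

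Start sampling at $\mu-d_l$. For $i=l,\dots,2$, move from $\mu-d_i$ to $\mu-d_{i-1}$ in $n_i$ gaps of length $\lambda d_{i-1}^2$. From $\mu-d_1$ onwards, use gaps of length $R$. Discard negative instants. This schedule belongs to $\Pi_k$.

Consider an event at $\mu+u$. If $u\le-d_l$, its wait is at most $|u|\le\lambda u^2$. If $-d_i<u\le-d_{i-1}$, its wait is at most $\lambda d_{i-1}^2\le\lambda u^2$. Otherwise its wait is at most $R$. The number of samples is at most $2+6R+(d_1+|u|)/R$. Thus the penalty on $\mathcal F$ is at most
$$2+7R+\rho/R+R+\lambda\rho^2\le12R .$$

*Lower bound.* If $\Theta<12$, then $R<2\sqrt\rho$. In this case, Lemma 6 applied to the uniform distribution on $[\mu-\rho/2,\mu+\rho/2]$ proves the claim.

Assume $\Theta\ge12$, and put $B=R/12$. For $1\le i\le k$, let $v_i=(2\Theta/3)^{2^{i-1}}$, so that $8\le v_i\le8B$. Define afresh
$$d_0=\rho,\qquad d_1=36B^2,\qquad d_{i+1}=\tfrac12v_id_i,\qquad p_i=\frac{48B^2}{v_id_i}\qquad(1\le i\le k).$$
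The ratio $d_i/v_i$ halves at each step, which gives $p_id_i^2=2^{-i}\rho^2/4$. So $\sum_{i=1}^kp_i\le\rho^2/(4d_1^2)=4/\Theta\le1/3$. Put $p_0=1-\sum_{i=1}^kp_i\ge2/3$. The definitions now give
$$p_id_i\ge6B\quad\text{and}\quad p_id_{i+1}\ge24B^2\qquad(0\le i\le k). \tag{14}$$

Let $X$ be uniform on $[-\rho,0]$ with probability $p_0$, and uniform on $[d_i,2d_i]$ with probability $p_i$, for $1\le i\le k$. Set $\mathcal T=\mu+\mathbb E[X]-X$. Its mean is $\mu$, and its variance is at most
$$\mathbb E[X^2]\le\tfrac13\rho^2+\tfrac7{12}\rho^2<\rho^2.$$
Also, $d_k=p_kd_k^2/(p_kd_k)\le\rho^2/(4R)$. Hence $\mathcal T\ge\mu-\rho/2-2d_k\ge\mu-\rho^{3/2}\ge0$, and its distribution lies in $\mathcal F$.

The support of $\mathcal T$ consists of intervals $I_0,\dots,I_k$, listed from the latest to the earliest. The interval $I_i$ has length $d_i$ and probability $p_i$. Since $d_{i+1}\ge4d_i$ for $i\ge1$, its distance from every earlier interval is at least $d_{i+1}/2$.

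Suppose that a schedule with at most $k$ runs has penalty below $B$. Put $\ell_i=6B/p_i$, which is at most $d_i$ by (14). We claim that each $I_i$ contains a gap of length at most $\ell_i$. Otherwise the samples cut $I_i$ into at most $d_i/\ell_i+2\le3d_i/\ell_i$ pieces. By the Cauchy–Schwarz inequality, the mean wait given $\mathcal T\in I_i$ is then at least $\ell_i/6$. This alone contributes $p_i\ell_i/6=B$ to the penalty, proving the claim.

Two of these $k+1$ gaps, say those in $I_i$ and $I_j$ with $j>i$, belong to the same run. That run crosses the stretch between $I_j$ and $I_i$ with gaps of length at most $\ell_i$. By (14), it has at least $d_{i+1}/(2\ell_i)\ge2B$ samples before $I_0$. All of them are taken when $\mathcal T\in I_0$. The penalty is therefore at least $4B/3$, a contradiction. Averaging over schedules completes the proof.

∎

The exponents for one, two and three rates are $2/3$, $4/7$ and $8/15$. For $\rho\ge1$ and $\mu\ge\sigma\sqrt\rho$, Theorem 4 and Lemma 6 give $0.94\,\alpha\sqrt\rho\le\mathcal E^*\le3.35\,\alpha\sqrt\rho$. In this regime, $\mathcal E_k^*/\mathcal E^*$ is thus within absolute constants of $\rho^{1/(2^{k+2}-2)}$.

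In particular, an offset and a period lose a factor of order $\rho^{1/6}$. The loss stays bounded as $\rho\to\infty$ if and only if $k\ge\log_2\log_2\rho-O(1)$.

## 5 Numerical Results

Table 1 evaluates (11) using tabulated Airy values. It compares $V$ with $\sqrt{2\alpha\beta\mu}$, the corresponding term for the best linear clock.

| $\zeta$ | $1$ | $0$ | $-1$ | $-1.4$ | $-2$ | $-2.2$ |
|---|---|---|---|---|---|---|
| $\sigma/\mu$ | 0.884 | 0.809 | 0.645 | 0.527 | 0.248 | 0.112 |
| $V/\sqrt{2\alpha\beta\mu}$ | 0.998 | 0.994 | 0.971 | 0.937 | 0.743 | 0.532 |

*Table 1: Leading term of the minimax penalty, relative to periodic sampling with a random phase.*

To leading order, warping the clock saves less than 1% at $\sigma/\mu=0.81$, about a quarter at $\sigma/\mu=0.25$, and nearly half at $\sigma/\mu=0.11$.

A Rayleigh TTE has $\sigma/\mu=0.523$, so it is covered by the column $\zeta=-1.4$. Keller's approximation [3] to the optimum for a known Rayleigh distribution gives the ratio $0.920$. The Airy policy guarantees $0.937$ for every distribution with the same two moments.

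The video analytics system of [1] has $\alpha\approx15.4$ mJ, $\beta=334$ mW and $\mu=4.84$ s. With $\sigma/\mu=0.527$, Theorem 3 places $\mathcal E^*$ between about 180 mJ and 224 mJ, while the linear clock costs 238 mJ. At this sample cost the additive error of the closed form is still noticeable.

## 6 Conclusion and Future Scope

We characterised minimax sampling when the mean of the TTE and a bound on its variance are known. A randomly phased periodic policy is optimal exactly when (6) holds. For $\sigma<\mu$, the Airy policy is optimal up to the energy of $1+\ln(3+\mu^2/\sigma^2)$ samples. The penalty need never exceed $\alpha+K\sqrt{\alpha\beta\sigma}$, and no fixed number of sampling rates attains this order for all parameters.

The bound (10) holds for each event time, so the guarantees extend to dependent and non-stationary cycles. It suffices to draw each offset independently of that cycle's TTE, and to let $\mu$ and $\sigma$ describe the distribution pooled over the cycles.

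We have not solved (5) in closed form when (6) fails, and the constants in Theorem 5 are not optimised. Detection errors, a minimum spacing between samples and non-linear delay costs lie outside our model and are natural next steps.

## References

[1] V. N. Moothedath, J. P. Champati and J. Gross, "Energy efficient sampling policies for edge computing feedback systems," arXiv:2109.09474, 2021.

[2] R. E. Barlow, L. C. Hunter and F. Proschan, "Optimum checking procedures," *J. SIAM*, vol. 11, 1963.

[3] J. B. Keller, "Optimum checking schedules for systems subject to random failure," *Management Science*, vol. 21, 1974.

[4] V. N. Moothedath, "Energy-optimal sampling for edge computing feedback systems: Aperiodic case," *IEEE/ACM Symposium on Edge Computing*, 2022.

[5] M. Olguín Muñoz et al., "Realistic modeling of human timings for wearable cognitive assistance," arXiv:2212.06100, 2022.

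[6] C. Derman, "On minimax surveillance schedules," *Naval Res. Logist. Quart.*, vol. 8, 1961.

[7] Z. Kander and A. Raviv, "Maintenance when failure distribution of equipment is only partially known," *Naval Res. Logist. Quart.*, vol. 21, 1974.

[8] F. Beichelt, "Minimax inspection strategies for single unit systems," *Naval Res. Logist. Quart.*, vol. 28, 1981.

[9] H. Diamond, "Minimax policies for unobservable inspections," *Math. Oper. Res.*, vol. 7, 1982.

[10] H. Scarf, "A min-max solution of an inventory problem," in *Studies in the Mathematical Theory of Inventory and Production*, Stanford University Press, 1958.

[11] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

[12] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

[13] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, 2016.

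[14] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953.

[15] F. W. J. Olver et al., *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[16] R. E. Barlow and F. Proschan, *Mathematical Theory of Reliability*, Wiley, 1965, Ch. 2.

[17] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.
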